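# A Sum-Rate Bound for Distributed Computing of Types with Two Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders separately observe the components of an i.i.d. source $(X,Y)$ on finite alphabets, and a decoder computes the type or the modulo-sum of a symbol-wise function. Kuzuoka and Watanabe found the optimal rate for the type when $Y^n$ is given to the decoder. They left open how to bound the sum rate when both components are encoded. We derive a single-letter outer bound from a condition that the hyperedges of the two encoders must satisfy jointly. For every such source, each point of the bound becomes achievable after adding at most $I(X\wedge Y)$ bits in total. For a family of sources with restricted support, the bound is the exact rate region, and the minimum sum rate is exponentially larger than the cut-set bound. For sources with full support, the bound reduces to the cut-set bound. For those sources and the joint type, no converse can raise the sum rate by more than $4(\chi^2)^2$, where $\chi^2$ is the chi-squared information between $X$ and $Y$.

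## I. Introduction

One encoder observes $X^n$, another observes $Y^n$, and each sends a single message to a decoder. The decoder must compute the type, or the modulo-sum, of $(f(X_1,Y_1),\dots,f(X_n,Y_n))$. The answer has only $O(\log n)$ bits, but computing it can require messages of positive rate [1].

Suppose that $Y^n$ is given to the decoder. Kuzuoka and Watanabe [2] showed that the optimal rate for the type is then a conditional hypergraph entropy, defined by the *solvable* hyperedges. Using this result in both directions bounds the rates $R_1$ and $R_2$ separately. We call this the *cut-set bound*. The conclusion of [2] poses the two-encoder problem and identifies the sum rate as the obstacle.

Earlier converses for two encoders are of two kinds. For symbol-wise functions, Han and Kobayashi [3] determined when the Slepian–Wolf region [4] is needed for all positive i.i.d. sources, and Sefidgaran and Tchamkerten [5] gave inner and outer bounds. For other functions, conditions under which the Slepian–Wolf region is needed appear in [1], [6] and [7]. The closest of these is Watanabe's extension [7] of the method of [2] to several encoders. It assumes a smooth source and a function whose value makes the sources approximately conditionally independent. A type has polynomially many values, so it cannot do this for a dependent i.i.d. source.

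Sums of many copies of a function are also studied in communication complexity [8], [9], [10]. Those lower bounds hold for interactive protocols, so they cannot exceed the smaller of the two cut-set rates. We know of no earlier converse that improves the cut-set bound for types.

### A. Contributions

Our main result is an outer bound for i.i.d. sources with arbitrary support (Theorem 1). It is not enough for each encoder to use solvable hyperedges. Every hyperedge of one encoder must also be *jointly solvable* with every hyperedge of the other. The resulting polygon is within $I(X\wedge Y)$ bits of the rate region.

The proof splits the sum at a random coordinate, as in the XOR direct-sum argument of Barak, Braverman, Chen and Rao [8]. The new steps are to track the independence of each part from the other encoder's message, and to round an arbitrary code to two exactly compatible families of hyperedges.

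We then determine the rate region exactly for a family of sources (Theorem 2). Its symmetric members have cut-set sum rate $2+2\log N$ and true sum rate $N+1+\log N$. In another family the sum rate is unbounded while both cut-set rates are at most $\log 3$ (Example 3). For a single instance of a promise problem, simultaneous messages are known to be sometimes much costlier than one-way messages [11]. Our families are in that spirit, but the decoder here needs only the sum of $n$ values.

For full-support sources the new bound equals the cut-set bound. We show that this is correct to first order in the dependence, provided that no two rows or columns of the function differ by a constant (Theorem 3). The joint type satisfies this condition.

The card game of [12] and [2] illustrates the bound. Alice and Bob draw distinct cards from $\{0,1,2\}$ in each round, and the number of rounds won by Bob is wanted. Either player can inform the other at rate $1/2$ [2]. A referee who sees neither card needs a sum rate of at least $1.207$, and $\log 3$ suffices.

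### B. Organization of Paper

Section II states the problem, and Section III explains the converse on the card game. Section IV gives the outer bound and the exact regions. Section V treats full supports, and Section VI lists what remains open. The lemmas are proved in the appendices.

### C. Notation

Logarithms are to base 2, $h$ is the binary entropy, and $I(\cdot\wedge\cdot)$ is mutual information. We write $X_i^j=(X_i,\dots,X_j)$, $X^j=X_1^j$ and $[1:n]=\{1,\dots,n\}$. Markov chains are written $U-X-Y$.

## II. Problem Formulation

Let $(X^n,Y^n)$ be i.i.d. according to $P_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. Both marginals are positive, and $\mathcal S$ denotes the support of $P_{XY}$. Given an abelian group $\Gamma$ and a map $g:\mathcal S\to\Gamma$, the decoder wants
$$F_n=\sum_{i=1}^n g(X_i,Y_i).$$

For the type of $f:\mathcal S\to\mathcal V$, take $\Gamma=\mathbb Z^{\mathcal V}$ and let $g(x,y)$ be the unit vector indexed by $f(x,y)$. If $f$ takes values in $\{0,1\}$, we may equivalently take $\Gamma=\mathbb Z$ and $g=f$. For the modulo-sum, take $\Gamma=\mathbb Z_m$ and $g=f$.

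A code consists of encoders $\varphi_1:\mathcal X^n\to\mathcal M_1$ and $\varphi_2:\mathcal Y^n\to\mathcal M_2$, and a decoder $\psi:\mathcal M_1\times\mathcal M_2\to\Gamma$. We write $M_1=\varphi_1(X^n)$ and $M_2=\varphi_2(Y^n)$.

**Definition 1.** A pair $(R_1,R_2)$ is *achievable* if some sequence of codes satisfies $\Pr(\psi(M_1,M_2)\ne F_n)\to0$ and $\limsup\frac1n\log|\mathcal M_k|\le R_k$ for $k=1,2$. The *rate region* $\mathcal R$ is the set of achievable pairs.

The region is closed, and it is convex by time sharing. For a family $\mathcal A$ of subsets covering $\mathcal X$, the conditional hypergraph entropy [2, Sec. V-A] is
$$H_{\mathcal A}(X|Y)=\min\{I(U\wedge X|Y):\ X\in U\in\mathcal A,\ U-X-Y\}.$$

## III. Motivating Idea

In the card game, $P_{XY}$ is uniform on $\{(x,y)\in\{0,1,2\}^2:x\ne y\}$ and $g(x,y)=\mathbf 1[x<y]$. The optimal code of [2] describes, for each round, a two-card set containing $X$. It uses all three such sets.

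Suppose that both encoders do this. In some rounds both name $\{0,1\}$, which leaves the outcomes $(0,1)$ and $(1,0)$. These have different values of $g$. The converse of [2] cannot see this conflict. It varies one terminal's symbol at a time, and the two outcomes share neither a row nor a column.

To expose the conflict for an arbitrary code, fix $j$ and write
$$F_n=\sum_{i<j}g(X_i,Y_i)+g(X_j,Y_j)+\sum_{i>j}g(X_i,Y_i).$$
Reveal $X^{j-1}$ and $Y_{j+1}^n$ to everyone. The first encoder then knows the last sum, and the second encoder knows the first sum. The two sums are conditionally independent. We will deduce that, with high probability,
$$g(X_j,Y_j)=\alpha(M_1,X_j)+\beta(M_2,Y_j)+\psi(M_1,M_2)\tag{1}$$
for functions $\alpha,\beta$ that depend on the revealed symbols.

In (1), $\alpha$ does not depend on $M_2$, and $\beta$ does not depend on $M_1$. Each encoder must therefore choose one correction that works against every message of the other. This requirement couples the two rates.

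## IV. Results for Restricted Supports

### A. Jointly Solvable Hyperedges

Call $x$ and $y$ *neighbors* if $(x,y)\in\mathcal S$. A set $A\subseteq\mathcal X$ is *connected* if any two of its elements are joined by a chain in $A$ whose consecutive elements have a common neighbor. Every subset of $\mathcal X$ splits into connected components.

**Definition 2 (Potential).** A *potential* on $A\subseteq\mathcal X$ is a map $\alpha:A\to\Gamma$ such that
$$\alpha(x)-\alpha(x')=g(x,y)-g(x',y)$$
whenever $y$ is a common neighbor of $x,x'\in A$. The set $A$ is *solvable* if it has a potential. Let $\mathcal E_X$ be the family of nonempty connected solvable sets. Define $\mathcal E_Y$ symmetrically.

A set $A\in\mathcal E_X$ has a potential $\alpha_A$ that is unique up to an additive constant. Likewise, each $B\in\mathcal E_Y$ has a potential $\beta_B$.

**Remark 1.** A potential exists exactly when the alternating sum of $g$ vanishes on every cycle of the bipartite graph $(A\times\mathcal Y)\cap\mathcal S$. For types, this is the balanced-loop condition of [2, Sec. V-B]. Requiring connectedness does not change the conditional hypergraph entropy, because the component of $U$ containing $X$ is determined by $(U,Y)$. Thus $H_{\mathcal E_X}(X|Y)$ is the rate in [2, Theorem 2].

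**Definition 3 (Solvable System).** Sets $A\in\mathcal E_X$ and $B\in\mathcal E_Y$ are *jointly solvable* if there is $c_{AB}\in\Gamma$ such that
$$g(x,y)=\alpha_A(x)+\beta_B(y)+c_{AB}\qquad\text{for all }(x,y)\in(A\times B)\cap\mathcal S.\tag{2}$$
A *solvable system* is a pair of families $\mathcal A\subseteq\mathcal E_X$ and $\mathcal B\subseteq\mathcal E_Y$, covering $\mathcal X$ and $\mathcal Y$, such that every $A\in\mathcal A$ is jointly solvable with every $B\in\mathcal B$.

By Definition 2, $g-\alpha_A-\beta_B$ takes the same value on two cells of $(A\times B)\cap\mathcal S$ that share a row or a column. Hence (2) is automatic when all the cells are linked through rows and columns. In particular, it holds when $A$ or $B$ is a singleton.

**Example 1.** In the card game, $\mathcal E_X$ and $\mathcal E_Y$ consist of the singletons and the two-card sets. The potentials on $\{0,1\}$ and $\{1,2\}$ are constant. On $\{0,2\}$ we may take $\alpha(0)=\beta(2)=1$ and $\alpha(2)=\beta(0)=0$. These requirements conflict on $\{0,1,2\}$, which is therefore not solvable.

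For distinct two-card sets $A,B$, the three cells of $(A\times B)\cap\mathcal S$ are linked, so (2) holds. For $A=B$ there are two cells, and $g-\alpha_A-\beta_B$ differs by one between them. So the families form a solvable system exactly when they have no two-card set in common.

### B. Coding Theorem

Let $\mathcal R_{\rm out}$ be the convex hull of the union, over all solvable systems $(\mathcal A,\mathcal B)$, of the regions
$$\{(R_1,R_2):\ R_1\ge H_{\mathcal A}(X|Y),\ \ R_2\ge H_{\mathcal B}(Y|X)\}.$$
There are finitely many systems, so $\mathcal R_{\rm out}$ is a closed polygonal region.

**Theorem 1.** For every $P_{XY}$ and $g$ as in Section II, the following hold.

1. $\mathcal R\subseteq\mathcal R_{\rm out}$.
2. For every $(R_1,R_2)\in\mathcal R_{\rm out}$, there are $\delta_1,\delta_2\ge0$ with $\delta_1+\delta_2\le I(X\wedge Y)$ such that $(R_1+\delta_1,R_2+\delta_2)\in\mathcal R$.

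Pairing $\mathcal E_X$ with the singletons of $\mathcal Y$ gives a solvable system. So the smallest $R_1$ in $\mathcal R_{\rm out}$ is the cut-set rate, and the same holds for $R_2$.

If $P_{XY}$ is uniform on a support occupying a fraction $\rho$ of $\mathcal X\times\mathcal Y$, then $I(X\wedge Y)\le\log(1/\rho)$. For such sources, Theorem 1 determines the region within $\log(1/\rho)$ bits, whatever the alphabet sizes.

**Example 2.** Return to the card game. If $\mathcal A$ contains $0,1,2$ or $3$ two-card sets, then $H_{\mathcal A}(X|Y)$ equals $1$, $\frac23$, $\frac23h(\frac14)$ or $\frac12$, respectively. The first two values come from partitions, and the last two are computed in [2, Sec. V-A]. By Example 1, the two families together contain at most three two-card sets. Hence every achievable pair satisfies
$$R_1+R_2\ge\tfrac23+\tfrac23h(\tfrac14)>1.207,$$
whereas the cut-set bound gives $1$.

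For an upper bound, take $\mathcal A=\{\{0,1\},\{1,2\}\}$, with card $1$ assigned to either set with equal probability. Take $\mathcal B=\{\{0,2\},\{1\}\}$. The code in the direct part below then has sum rate at most $\frac23+h(\frac13)=\log3$.

The next example shows that the sum rate cannot be bounded by any function of the two cut-set rates.

**Example 3.** Let $X=(i,s)$ and $Y=(j,t)$. The keys $i,j$ are independent and uniform on $[1:3]$, and the value $s$ is independent of them and uniform on $[1:L]$. If $i=j$, then $t=s$. Otherwise $t$ is independent and uniform. Let $f=s$ if $i=j$, and $f=\bot$ otherwise. We compute the type of $f$.

A party who learns the other's key knows $f$, so both cut-set rates are at most $\log3$. We claim that every achievable pair satisfies
$$R_1+R_2\ge2\log3+\tfrac23\log L.\tag{3}$$
For comparison, sending both keys and one value has sum rate $2\log3+\log L$.

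Two symbols $(i,s)$ and $(i',s')$ with $i\ne i'$ cannot lie in one solvable set. They have equal values of $f$ at a column with the third key, and different values at the column $(i,s)$. So each solvable set has the form $\{i\}\times A'$, and its potential is constant. The same holds on $\mathcal Y$. By (2), $\{i\}\times A'$ and $\{i\}\times B'$ are jointly solvable only if $|A'\cap B'|\le1$.

Take test channels $P_{U|X}$ and $P_{V|Y}$ for a solvable system. Fix a key $k$, and feed the same symbol $(k,s)$ to both channels. Their outputs determine $s$ and are conditionally independent given $s$. Therefore $\log L\le I(U\wedge s)+I(V\wedge s)$ for this key. Averaging over $k$ gives $H(s|U)+H(t|V)\le\log L$. Finally,
$$I(U\wedge X|Y)=\log3+\tfrac23\log L-\tfrac23H(s|U),$$
and the symmetric formula holds for $V$. Theorem 1 now gives (3).

We next give a family on which the outer bound is exact. Fix integers $N,K\ge2$ with $N\ge1+\log K$ and $K\ge1+\log N$. Let
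$$x=(i,\sigma,s)\in[1:K]\times\mathbb F_2\times\mathbb F_2^N,\qquad y=(j,\tau,t)\in[1:N]\times\mathbb F_2\times\mathbb F_2^K.$$
Let $P_{XY}$ be uniform on
$$\mathcal S=\{(x,y):s_j+\tau=t_i+\sigma\},$$
and let $f(x,y)\in\{0,1\}$ be the common value of the two sides.

**Theorem 2.** For the type of this function, $\mathcal R=\mathcal R_{\rm out}$. This region consists of the pairs that dominate a convex combination of
$$(N,\ 1+\log N)\qquad\text{and}\qquad(1+\log K,\ K).\tag{4}$$
In particular, for $K=N$ it is
$$R_1\ge1+\log N,\qquad R_2\ge1+\log N,\qquad R_1+R_2\ge N+1+\log N.$$

For unequal $N$ and $K$, the slanted face generally has slope different from $-1$. A single constraint on $R_1+R_2$ therefore does not suffice to describe rate regions for types.

### C. Proof of Theorem 1

The converse uses two lemmas, proved in Appendix A. The first makes (1) precise.

**Lemma 1.** Consider a code of length $n$ with error probability $\varepsilon$. Let $J$ be uniform on $[1:n]$ and independent of the source. Put $(X,Y)=(X_J,Y_J)$ and $Q=(J,X^{J-1},Y_{J+1}^n)$. Then $(Q,X,Y,M_1,M_2)$ has a distribution of the form $P_QP_{XY}P_{M_1|XQ}P_{M_2|YQ}$, and
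$$I(M_1\wedge X|Y,Q)\le\tfrac1n\log|\mathcal M_1|,\qquad I(M_2\wedge Y|X,Q)\le\tfrac1n\log|\mathcal M_2|.\tag{5}$$
Moreover, there are $\Gamma$-valued maps $\alpha,\beta$ such that
$$\Pr\big(g(X,Y)\ne\alpha(Q,M_1,X)+\beta(Q,M_2,Y)+\psi(M_1,M_2)\big)\le3\varepsilon.\tag{6}$$

The second lemma turns an identity that holds with high probability into a solvable system. Its error term must not depend on the message alphabets, since these grow with $n$.

**Lemma 2.** There is a bounded function $\delta:(0,\infty)\to[0,\infty)$, depending only on $P_{XY}$, with $\delta(\xi)\to0$ as $\xi\to0$ and with the following property. Let finite random variables $(X,Y,M_1,M_2)$ have distribution $P_{XY}P_{M_1|X}P_{M_2|Y}$. Suppose that, for some maps $\alpha,\beta,\psi$,
$$g(X,Y)=\alpha(M_1,X)+\beta(M_2,Y)+\psi(M_1,M_2)\tag{7}$$
with probability at least $1-\xi$. Then some solvable system $(\mathcal A,\mathcal B)$ satisfies
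$$H_{\mathcal A}(X|Y)\le I(M_1\wedge X|Y)+\delta(\xi),\qquad H_{\mathcal B}(Y|X)\le I(M_2\wedge Y|X)+\delta(\xi).$$

*Converse part.* Take codes with error probabilities $\varepsilon_n\to0$, and apply Lemma 1. Let $\xi_q$ be $1/n$ plus the conditional probability, given $Q=q$, of the event in (6). Then $\mathbb E[\xi_Q]\le3\varepsilon_n+1/n$. Since $\delta$ is bounded and tends to zero at zero, $\mathbb E[\delta(\xi_Q)]\to0$.

For each $q$, Lemma 2 gives a solvable system $(\mathcal A_q,\mathcal B_q)$. By convexity, the point
$$\Big(\sum_qP_Q(q)H_{\mathcal A_q}(X|Y),\ \sum_qP_Q(q)H_{\mathcal B_q}(Y|X)\Big)$$
lies in $\mathcal R_{\rm out}$. By (5), its $k$th coordinate is at most $\frac1n\log|\mathcal M_k|+\mathbb E[\delta(\xi_Q)]$. Since $\mathcal R_{\rm out}$ is closed, every achievable pair belongs to it. ∎

*Direct part.* Fix a solvable system and test channels with $X\in U\in\mathcal A$, $Y\in V\in\mathcal B$ and $U-X-Y-V$. We use Berger–Tung coding [13, Sec. 12.1] in the following form. Suppose that
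$$R_1>I(U\wedge X|V),\qquad R_2>I(V\wedge Y|U),\qquad R_1+R_2>I(U,V\wedge X,Y).$$
Then the encoders can separately select sequences $U^n$ and $V^n$ so that, with probability tending to one, the decoder recovers both and every $(U_i,V_i,X_i,Y_i)$ lies in the support of $P_{UVXY}$.

The encoders also send the joint types of $(U^n,X^n)$ and $(V^n,Y^n)$, using $O(\log n)$ bits. By (2), the decoder can then evaluate
$$F_n=\sum_i\alpha_{U_i}(X_i)+\sum_i\beta_{V_i}(Y_i)+\sum_ic_{U_iV_i}.$$
In particular, the corner point $(I(U\wedge X|V),I(V\wedge Y))$ is achievable. The Markov chain gives
$$I(U\wedge X|V)=I(U\wedge X|Y)+I(U\wedge Y|V),\qquad I(V\wedge Y)=I(V\wedge Y|X)+I(V\wedge X).$$
The two excess terms satisfy
$$I(U\wedge Y|V)+I(V\wedge X)\le I(X\wedge Y|V)+I(X\wedge V)=I(X\wedge Y).$$
Choose test channels attaining $H_{\mathcal A}(X|Y)$ and $H_{\mathcal B}(Y|X)$. Time sharing over systems completes the proof. ∎

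### D. Proof of Theorem 2

*Direct part.* If the first encoder sends $s$ and the second sends $(j,\tau)$ for every symbol, the decoder knows every value of $f$. This achieves the first point of (4). The second is symmetric, and time sharing gives the rest. ∎

*Converse part.* Take $\Gamma=\mathbb Z$ and $g=f$. We first describe the sets $A\in\mathcal E_X$.

Suppose that $x=(i,\sigma,s)$ and $x'=(i',\sigma',s')$ in $A$ have a common neighbor $y=(j,\tau,t)$. Complementing $\tau$ and all bits of $t$ gives another common neighbor, at which both values of $f$ are complemented. Thus $\alpha_A(x)-\alpha_A(x')$ equals both $f(x,y)-f(x',y)$ and its negative. It follows that $\alpha_A$ is constant and that $s_j=s'_j$.

If $i\ne i'$, then $x$ and $x'$ have a common neighbor for every $j$, so $s=s'$. If $i=i'$, a common neighbor forces $s_j+\sigma=s'_j+\sigma'$, so $\sigma=\sigma'$. Hence $A$ is of one of two kinds:

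- **(a)** $i$ is not constant on $A$, and $s$ is constant on $A$;
- **(b)** $(i,\sigma)$ is constant on $A$.

The symmetric statement holds for $\mathcal E_Y$.

Fix a solvable system $(\mathcal A,\mathcal B)$. Let $D_i\subseteq[1:N]$ consist of those $j$ for which $s_j$ is nonconstant on some $A\in\mathcal A$ of kind (b) with index $i$. Define $D'_j\subseteq[1:K]$ symmetrically from $\mathcal B$.

We claim that $j\in D_i$ and $i\in D'_j$ cannot both hold. Otherwise, let $A$ and $B$ be witnesses, with constant bits $\sigma$ and $\tau$. For each $w\in\mathbb F_2$, choose $x\in A$ with $s_j=w+\tau$ and $y\in B$ with $t_i=w+\sigma$. Then $(x,y)\in\mathcal S$ and $f(x,y)=w$. Both potentials are constant, so this contradicts (2).

Let $\lambda$ be the fraction of pairs $(i,j)$ with $j\in D_i$, and $\mu$ the fraction with $i\in D'_j$. The claim gives $\lambda+\mu\le1$.

Now let $X\in U\in\mathcal A$ with $U-X-Y$, and count the candidates for $X$ given $(U,Y)$.

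- If $U$ is of kind (a), the support condition determines $\sigma$ from $i$. There are at most $K$ candidates.
- If $U$ is of kind (b), the support condition determines $s_j$. There are at most $2^{|D_i\setminus\{j\}|}$ candidates.

The index $j$ is uniform and independent of $(X,U)$. So, given $(X,U)$, the expected logarithm of the number of candidates is at most
$$\max\Big\{\log K,\ (N-1)\frac{|D_i|}N\Big\}\le\log K+(N-1-\log K)\frac{|D_i|}N.$$
Averaging over the uniform index $i$ gives $H(X|U,Y)\le\log K+(N-1-\log K)\lambda$. Since $H(X|Y)=N+\log K$,
$$H_{\mathcal A}(X|Y)\ge(1-\lambda)N+\lambda(1+\log K).$$
By symmetry, and because $\mu\le1-\lambda$ and $K\ge1+\log N$,
$$H_{\mathcal B}(Y|X)\ge(1-\mu)K+\mu(1+\log N)\ge(1-\lambda)(1+\log N)+\lambda K.$$
Every point of $\mathcal R_{\rm out}$ therefore dominates a convex combination of the points (4). Theorem 1 completes the proof. ∎

## V. Results for Full Supports

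### A. Coding Theorem

When $\mathcal S=\mathcal X\times\mathcal Y$, the cells of every $A\times B$ are linked. So $(\mathcal E_X,\mathcal E_Y)$ is a solvable system, and $\mathcal R_{\rm out}$ is the cut-set region.

Call $g$ *nondegenerate* if no two of its rows, and no two of its columns, differ by a constant. Examples are the joint type on alphabets of size at least two, the binary Hamming distance, and the inner product modulo 2. For such $g$, only singletons are solvable, so
$$\mathcal R_{\rm out}=\{R_1\ge H(X|Y),\ R_2\ge H(Y|X)\}.$$
Slepian–Wolf coding exceeds this sum rate by $I(X\wedge Y)$. For weakly dependent sources, almost all of that excess can be removed. Define
$$\chi^2=\sum_{x,y}\frac{P_{XY}(x,y)^2}{P_X(x)P_Y(y)}-1.$$

**Theorem 3.** For every $P_{XY}$ and $g$ as in Section II, $\mathcal R$ contains all pairs satisfying
$$R_1\ge H(X|Y),\qquad R_2\ge H(Y|X),\qquad R_1+R_2\ge H(X|Y)+H(Y|X)+4(\chi^2)^2.$$
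In particular, if $P_{XY}$ has full support and $g$ is nondegenerate, the minimum sum rate lies between $H(X|Y)+H(Y|X)$ and $H(X|Y)+H(Y|X)+4(\chi^2)^2$.

As $P_{XY}$ approaches a product distribution of full support, $I(X\wedge Y)=(\frac12\log e+o(1))\chi^2$. The remaining gap is then $O(I(X\wedge Y)^2)$.

### B. Proof of Theorem 3

The joint type is unchanged when a block of $X^n$ and the corresponding block of $Y^n$ are rotated together. We exploit this with Körner–Marton coding [14] of the relative rotation, combined with Slepian–Wolf coding as in Ahlswede and Han [15]. Multi-letter versions of the latter scheme are studied in [16] for the symbol-wise modulo-sum.

Let $\ell$ be prime. Let $\bar X$ and $\bar Y$ be the lexicographically least cyclic rotations of $X^\ell$ and $Y^\ell$. The following lemma is proved in Appendix B.

**Lemma 3.** There is a prime $\ell$ for which $\frac1\ell I(\bar X\wedge\bar Y)\le4(\chi^2)^2$.

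*Block variables.* Let $X^\ell$ be the rotation of $\bar X$ by $\Theta_1\in\mathbb F_\ell$. Since $\ell$ is prime, $\Theta_1$ is unique unless the block is constant. For a constant block, draw it uniformly and independently. Define $\Theta_2$ in the same way, and put $D=\Theta_2-\Theta_1$.

The source is invariant under simultaneous rotations. Hence each of $\Theta_1,\Theta_2$ is uniform and independent of $(\bar X,\bar Y,D)$. The triple $(\bar X,\bar Y,D)$ determines the joint type of the block, and $D$ is not needed if either block is constant.

Let $p_1$, $p_2$ and $p_3$ be the probabilities that $X^\ell$ is constant, that $Y^\ell$ is constant, and that at least one is constant. In the last case $D$ is conditionally uniform. So we can write
$$\Delta:=H(D|\bar X,\bar Y)=p_3\log\ell+\Delta',$$
where $\Delta'$ is the contribution of the nonconstant pairs. We also have
$$H(\bar X|\bar Y)+\Delta=H(\bar X,D|\bar Y,\Theta_2)=H(\bar X,\Theta_1|\bar Y,\Theta_2)=\ell H(X|Y)+p_1\log\ell,\tag{8}$$
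and the symmetric identity.

*Code.* Split the source into $k$ blocks, sending any leftover symbols uncoded. The encoders convey the sequences of $\bar X$'s and $\bar Y$'s at Slepian–Wolf rates $(r_1,r_2)$ per block. The decoder thereby learns the sets $E_1,E_2\subseteq[1:k]$ of constant blocks. Put $E=E_1\cup E_2$.

Fix $\zeta>0$. Let $\mathsf H$ be a uniformly random $r\times k$ matrix over $\mathbb F_\ell$, where $r=\lceil k(\Delta+3\zeta)/\log\ell\rceil$. Encoder $a\in\{1,2\}$ multiplies its vector of $k$ rotations by $\mathsf H$. It sends the class of the result modulo the span of the columns indexed by $E_a$.

With probability tending to one,
$$|E_a|\log\ell\ge k(p_a\log\ell-\zeta),\qquad|E|\log\ell\le k(p_3\log\ell+\zeta),$$
and the columns indexed by $E$ are linearly independent. The last assertion holds because $r-|E|$ grows linearly in $k$. Each class then takes at most $k(\Delta-p_a\log\ell+4\zeta)+O(1)$ bits. We count all other cases as errors.

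*Decoding.* By subtraction, the decoder obtains $\mathsf HD^k$ modulo the columns indexed by $E$. It seeks the unique vector $d\in\mathbb F_\ell^{E^c}$ that is consistent with this class and whose conditional probability, given the $\bar X$'s and $\bar Y$'s, is at least $2^{-k(\Delta'+\zeta)}$.

The true vector passes with probability tending to one, by the law of large numbers. There are at most $2^{k(\Delta'+\zeta)}$ other candidates. For each, the product of $\mathsf H$ with its difference from the true vector is uniform and independent of the columns indexed by $E$. It is therefore consistent with probability at most $\ell^{|E|-r}\le2^{-k(\Delta'+2\zeta)}$.

The error probability vanishes, and the decoder obtains the joint type, hence $F_n$. A deterministic code follows by fixing $\mathsf H$.

*Rates.* Letting $\zeta\to0$ and using (8), we achieve
$$R_1=H(X|Y)+\frac{r_1-H(\bar X|\bar Y)}\ell,\qquad R_2=H(Y|X)+\frac{r_2-H(\bar Y|\bar X)}\ell.$$
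By the Slepian–Wolf theorem, the two numerators can be any nonnegative numbers whose sum is at least $I(\bar X\wedge\bar Y)$. Lemma 3 gives the stated region. The lower bound in the second assertion is Theorem 1. ∎

## VI. Conclusion

For i.i.d. sources, solvability of each encoder's hyperedges does not capture the two-encoder problem. Joint solvability supplies a converse that is always within $I(X\wedge Y)$ bits and is exact on the family of Theorem 2.

We have not determined the rate region in general. For the card game, the minimum sum rate is only known to lie between $\frac23+\frac23h(\frac14)$ and $\log3$. For full-support sources and nondegenerate functions, we do not know whether the second-order gap in Theorem 3 is ever necessary. The splitting in Section III also uses exactly two encoders, and a different idea seems to be needed for three.

## Appendix A. Proofs of Lemmas 1 and 2

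*Proof of Lemma 1.* Given $Q$, the three objects $(X,Y)$, $X_{J+1}^n$ and $Y^{J-1}$ are independent, and the first has distribution $P_{XY}$. Put
$$Z_1=\sum_{i>J}g(X_i,Y_i),\qquad Z_2=\sum_{i<J}g(X_i,Y_i).$$
The pair $(M_1,Z_1)$ is a function of $(Q,X,X_{J+1}^n)$. The pair $(M_2,Z_2)$ is a function of $(Q,Y,Y^{J-1})$. The joint distribution is therefore
$$P_QP_{XY}P_{M_1Z_1|XQ}P_{M_2Z_2|YQ}.\tag{9}$$

For (5), the chain rule gives
$$\log|\mathcal M_1|\ge I(M_1\wedge X^n|Y^n)=\sum_jI(M_1\wedge X_j|X^{j-1},Y^n)=\sum_jI(M_1\wedge X_j|X^{j-1},Y_j^n).$$
The last step holds because $Y^{j-1}$ is conditionally independent of $(M_1,X_j,Y_j^n)$ given $X^{j-1}$. The final sum is $nI(M_1\wedge X|Y,Q)$. Applying the chain rule to $Y^n$ in decreasing order gives the second inequality.

Let $-\alpha(Q,M_1,X)$ be a most likely value of $Z_1$ given $(Q,M_1,X)$. Define $-\beta(Q,M_2,Y)$ from $Z_2$ in the same way.

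Condition on $(Q,X,Y,M_1,M_2)$. By (9), $Z_1$ and $Z_2$ are then independent, with most likely values $-\alpha$ and $-\beta$. Correct decoding means that $Z_1+Z_2$ equals the fixed element $\psi(M_1,M_2)-g(X,Y)$. By independence, this has probability at most the largest point mass of $Z_1$, and at most that of $Z_2$.

Averaging gives $\Pr(Z_1\ne-\alpha)\le\varepsilon$ and $\Pr(Z_2\ne-\beta)\le\varepsilon$. A union bound with the decoding error gives (6). ∎

*Proof of Lemma 2.* Put
$$p=\min_{(x,y)\in\mathcal S}P_{XY}(x,y),\qquad\eta=\xi^{1/4},\qquad\theta=\eta/\sqrt p,\qquad w=\max\{|\mathcal X|,|\mathcal Y|\},$$
and
$$\gamma=w\eta+2\theta^2/p+2^w\theta.$$
If $\eta>p/2$ or $\gamma>1/2$, use the system of singletons and set $\delta(\xi)=\log w$. Otherwise we prove the lemma with $\delta(\xi)=h(\gamma)+\gamma w$. Only messages of positive probability are considered.

*Step 1: few pairs of messages are bad.* Define
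$$A(m_1)=\{x:P_{X|M_1}(x|m_1)\ge\eta\},\qquad B(m_2)=\{y:P_{Y|M_2}(y|m_2)\ge\eta\}.$$
Call $(m_1,m_2)$ *bad* if (7) fails at some $(x,y)\in(A(m_1)\times B(m_2))\cap\mathcal S$. For such a cell, Bayes' rule gives
$$P_{XY}(x,y)P_{M_1|X}(m_1|x)P_{M_2|Y}(m_2|y)\ge p\eta^2P_{M_1}(m_1)P_{M_2}(m_2).$$
Thus the bad pairs have measure at most $\xi/(p\eta^2)=\theta^2$ under the *product* distribution $P_{M_1}\times P_{M_2}$.

*Step 2: most messages give potentials.* Call $m_1$ *regular* if $\alpha(m_1,\cdot)$ is a potential on $A(m_1)$. Define regularity of $m_2$ symmetrically.

If $m_1$ is not regular, some $x,x'\in A(m_1)$ and a common neighbor $y$ violate Definition 2. Then (7) cannot hold at both $(x,y)$ and $(x',y)$. So $(m_1,m_2)$ is bad whenever $y\in B(m_2)$. Moreover,
$$p\le P_Y(y)\le\Pr(y\in B(M_2))+\eta,$$
so these $m_2$ have probability at least $p/2$. By Step 1, $M_1$ is irregular with probability at most $2\theta^2/p$. The same bound holds for $M_2$.

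*Step 3: a solvable system.* Call $A\subseteq\mathcal X$ *frequent* if, with probability greater than $\theta$, $M_1$ is regular and $A$ is a connected component of $A(M_1)$. Frequent sets belong to $\mathcal E_X$. Define frequent subsets of $\mathcal Y$ symmetrically.

Suppose that $A$ and $B$ are frequent. The pairs of regular messages that have them as components have product measure greater than $\theta^2$. At least one such pair $(m_1,m_2)$ is not bad. For this pair, $\alpha(m_1,\cdot)$ and $\beta(m_2,\cdot)$ are potentials on $A$ and $B$, and (7) holds throughout $(A\times B)\cap\mathcal S$. Hence $A$ and $B$ are jointly solvable.

Let $\mathcal A$ and $\mathcal B$ consist of the frequent sets and all singletons. They form a solvable system.

*Step 4: the rates.* Let $\mathsf F$ be the event that $X\notin A(M_1)$, or $M_1$ is irregular, or $M_1$ is regular and $A(M_1)$ has a component that is not frequent. These three events have probabilities at most $w\eta$, $2\theta^2/p$ and $2^w\theta$. So $\Pr(\mathsf F)\le\gamma$.

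On $\mathsf F$, set $U=\{X\}$. Otherwise, let $U$ be the component of $A(M_1)$ containing $X$. Then $X\in U\in\mathcal A$. Also $U-X-Y$, because $U$ is a function of $(M_1,X)$.

All neighbors of $Y$ in $A(M_1)$ lie in a single component. Outside $\mathsf F$, that component is $U$. Thus $(M_1,Y)$ determines $U$ except with probability at most $\gamma$. Since $U$ has at most $2^w$ values, Fano's inequality gives
$$H_{\mathcal A}(X|Y)\le I(U\wedge X|Y)\le I(M_1\wedge X|Y)+H(U|M_1,Y)\le I(M_1\wedge X|Y)+h(\gamma)+\gamma w.$$
The bound for $\mathcal B$ is symmetric. ∎

## Appendix B. Proof of Lemma 3

Put $\kappa=\chi^2$. Data processing and the inequality between divergence and chi-squared divergence give
$$\tfrac1\ell I(\bar X\wedge\bar Y)\le I(X\wedge Y)\le\kappa\log e.$$
This settles the cases $\kappa=0$ and $\kappa>1/2$. Assume that $0<\kappa\le1/2$.

Let $\Lambda(\boldsymbol x,\boldsymbol y)$ be the likelihood ratio of $P_{XY}^\ell$ to $P_X^\ell\times P_Y^\ell$, and let $\pi$ be rotation by one position. The product distribution is invariant under separate rotations, and $\Lambda$ is invariant under simultaneous ones. So the likelihood ratio of $(\bar X,\bar Y)$ is
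$$\frac1\ell\sum_{a=0}^{\ell-1}\Lambda(\boldsymbol x,\pi^a\boldsymbol y).$$
Its second moment under the product distribution is
$$\frac1\ell\sum_{a=0}^{\ell-1}\mathbb E\big[\Lambda(\boldsymbol x,\boldsymbol y)\Lambda(\boldsymbol x,\pi^a\boldsymbol y)\big]=\frac1\ell\sum_{a=0}^{\ell-1}\sum_{\boldsymbol y}\prod_{i=1}^{\ell}G(y_i,y_{i+a}).$$
Here indices are taken modulo $\ell$, and $G=C^{\mathsf T}C$ with $C(x,y)=P_{XY}(x,y)/\sqrt{P_X(x)P_Y(y)}$.

The matrix $G$ is positive semidefinite. It has the eigenvalue $1$, with eigenvector $\sqrt{P_Y}$, and its trace is $1+\kappa$. The inner sum for $a=0$ equals $(1+\kappa)^\ell$. For $a\ne0$, the rotation $\pi^a$ is an $\ell$-cycle, so the inner sum equals $\operatorname{tr}G^\ell\le1+\kappa^\ell$. Bounding divergence by chi-squared divergence again,
$$I(\bar X\wedge\bar Y)\le\Big(\frac{(1+\kappa)^\ell-1}\ell+\kappa^\ell\Big)\log e.$$

By Bertrand's postulate, there is a prime $\ell$ with $z=\ell\kappa\in[1,2]$. On this interval $(e^z-1)/z^2$ is convex, and its maximum is $e-1$. Also $\kappa^\ell/\ell\le\kappa^2/2$. Therefore
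$$\frac1\ell I(\bar X\wedge\bar Y)\le\Big(e-1+\frac12\Big)\kappa^2\log e<4\kappa^2.\qquad∎$$
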